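\documentclass[]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Joint Matrix Triangularization from Random Pencils:\\
$\log_2 d$ for the Exact Problem, $d$ for the Approximate Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many random linear combinations, or pencils, of a family of real $d\times d$ matrices are needed to tell how well the family can be jointly triangularized.
For the exact problem the answer is logarithmic.
Whatever the size of the family, $\lfloor\log_2(d+1)\rfloor+1$ random pencils almost surely have a joint triangularizer if and only if the family has one.
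This count is optimal to within one, and we find the exact count when all pencils are nilpotent.
For the approximate problem the answer is exactly $d$.
With $d$ Gaussian pencils, the least-squares objective of the pencils controls that of the family at all orthogonal matrices simultaneously, up to a factor that depends only on $d$ and the failure probability.
With $d-1$ pencils, no estimator reliably recovers the optimal value within any bounded factor.
No commutativity, eigengap or conditioning assumption is made.
As an application, we obtain guarantees for triangularizers that are computed from the pencils alone.
\end{abstract}

\section{Introduction}
A common task in signal processing and tensor decomposition is to bring real $d\times d$ matrices $\hat M_1,\dots,\hat M_N$ close to upper triangular form by one orthogonal change of basis. This leads to the problem
\begin{equation}
\label{objective}
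\min_{U\in\mathbb O(d)}\ \cL(U),\qquad \cL(U)=\sum_{n=1}^N\|\low(U^T\hat M_nU)\|^2,
\end{equation}
where $\low(A)$ is the part of $A$ strictly below the diagonal.
The minimum is the squared distance to the nearest jointly triangularizable family.
\citet{cv} analyze \eqref{objective} under the model
\begin{equation}
\label{model}
\hat M_n=M_n+\sigma W_n,\qquad \|W_n\|\le1,
\end{equation}
in which the $M_n$ are jointly diagonalizable with distinct real joint eigenvalues.
Their initialization and their \emph{a posteriori} error bound each rely on one \emph{pencil}
\[
\hat M(x)=\sum_{n=1}^Nx_n\hat M_n,\qquad x\in\R^N,
\]
while the residual that certifies the solution involves all $N$ matrices.

One pencil cannot replace that residual, because every matrix with real eigenvalues has an exact Schur form. It is natural to ask how many pencils can.
For $\beta=[\beta_1,\dots,\beta_k]\in\R^{N\times k}$, let
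\begin{equation}
\cL_\beta(U)=\sum_{l=1}^k\|\low(U^T\hat M(\beta_l)U)\|^2 .
\end{equation}
If $\beta$ is random, how large must $k$ be for $\min\cL_\beta=0$ to imply $\min\cL=0$? How large must it be for $\min\cL_\beta$ to be comparable to $\min\cL$?
Since these quantities serve to check whether the data have a joint structure at all, we pose both questions for arbitrary families and do not assume \eqref{model}.

\subsection{Contributions}
The two answers are independent of $N$ and are exponentially far apart.

\paragraph{The exact problem.}
Let $k_\circ=\lfloor\log_2(d+1)\rfloor$.
Theorem~\ref{exact upper} shows that $k_\circ+1$ pencils decide joint triangularizability, and that $k_\circ$ pencils do so if all pencils are nilpotent.
Theorem~\ref{exact lower} shows that $k_\circ-1$ pencils fail, even in the nilpotent case.
The main tool is a rank inequality for multilinear forms that vanish on all hyperplanes (Lemma~\ref{forms}).

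\paragraph{The approximate problem.}
Theorem~\ref{approx upper} shows that with $d$ pencils the inequality $\cL_\beta\ge\epsilon^2\cL$ holds on all of $\mathbb O(d)$, except with probability $C^d\epsilon$.
Theorem~\ref{approx lower} shows that $d-1$ pencils do not determine the order of magnitude of $\min\cL$, however they are processed.

\subsection{Related work}
Reduction to one random pencil is standard for commuting matrices \citep{cgt}.
Its accuracy for nearly commuting families is analyzed by \citet{hk} in the symmetric case and by \citet{hkp} for joint eigenvalues in the nonsymmetric case; see also the survey of \citet{ekn}.
The closest antecedent of our question is the work of \citet{kcl}, who jointly diagonalize polylogarithmically many random pencils of a noisy low-rank tensor and prove first-order error bounds.
All these works assume that a nearby joint decomposition exists.
For arbitrary families, each entry in \eqref{objective} depends on an orthonormal pair of vectors, and such pairs form a manifold of dimension $2d-3$.
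The dimension count behind random embeddings of manifolds \citep{bw} therefore calls for about $2d$ pencils.
To reach $d$ we use the triangular structure, together with the idea of \citet{yomdin} that near-critical values of a semialgebraic map have small measure.

Exact joint triangularizability can be decided in polynomially many arithmetic steps from the full family (see \citealp{malvetti}), and \citet{florentino} gives a criterion in terms of small subfamilies for $d=2$.
It is classical that a linear space of nilpotent matrices need not be triangularizable \citep{mor}.
\citet{lmp} relate this failure of single pencils to polarization in invariant theory.
We know of no earlier bound of logarithmic order on the number of pencils that removes the failure.

The quantity bounded in Lemma~\ref{forms} was introduced by \citet{nisan} as the size of a noncommutative branching program, and he evaluated it for the determinant.
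The lemma extends his bound to every multilinear form that vanishes on hyperplanes, and strengthens it for second-order vanishing.
Other complexity measures of polynomials vanishing on low-rank matrices are bounded by \citet{af} and \citet{dkw}.

\subsection{Conventions}
Matrices and vector spaces are real unless stated otherwise, and $d\ge2$.
We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $e_n$ for the standard basis vectors, and $[t]=\{1,\dots,t\}$.
A hyperplane is a linear subspace of codimension one.
A joint triangularizer is a zero of the objective.
By Gram--Schmidt, one exists exactly when the matrices have a common complete flag of invariant subspaces.
In probabilistic statements the family is fixed and $\beta$ has independent standard Gaussian entries.

\section{Exact joint triangularization}
A joint triangularizer of the family triangularizes all its pencils.
The converse is delicate, because different sets of pencils may be triangularized by different matrices.

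\begin{theorem}
\label{exact upper}
Let $d\ge3$, $k_\circ=\lfloor\log_2(d+1)\rfloor$ and $k\ge k_\circ+1$. For every family $\{\hat M_n\}_{n=1}^N$, with probability one,
\[
\min\cL_\beta=0\quad\Longleftrightarrow\quad\min\cL=0 .
\]
If every pencil of the family is nilpotent, the same holds for $k\ge k_\circ$.
\end{theorem}

\begin{theorem}
\label{exact lower}
For every $d\ge3$ there is a family, all of whose pencils are nilpotent, such that $\min\cL>0$ but $\min\cL_\beta=0$ for every $\beta$ with fewer than $k_\circ$ columns.
\end{theorem}

\paragraph{Remarks on the theorems:}
In algebraic terms, a linear space of $d\times d$ matrices is triangularizable as soon as every $k_\circ+1$ of its elements are jointly triangularizable.
For $d=1000$, ten elements suffice and eight do not.
We do not determine whether the optimal count for general families is $k_\circ$ or $k_\circ+1$.

The logarithm is caused by multiple eigenvalues.
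Suppose that some pencil has $d$ distinct eigenvalues, as in the initialization of \citet{cv}. It then has finitely many invariant flags.
If all pairs of pencils are jointly triangularizable, every pencil preserves one of these flags.
Since $\R^N$ is not a finite union of proper subspaces, one flag serves for all of them, so pairs suffice in this case.

\section{Approximate joint triangularization}
The next result compares the two objectives everywhere, including arbitrarily near their zeros.

\begin{theorem}
\label{approx upper}
There is an absolute constant $C$ such that, for every family $\{\hat M_n\}_{n=1}^N$, every $k\ge d$ and every $\epsilon>0$,
\begin{equation}
\label{uniform}
\mathbb P\left[\ \cL_\beta(U)\ge\epsilon^2\cL(U)\ \text{ for all }U\in\mathbb O(d)\ \right]\ \ge\ 1-C^d\epsilon .
\end{equation}
\end{theorem}

No pencil can be spared, even if only the optimal values are compared.

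\begin{theorem}
\label{approx lower}
Let $N=d$ and $k\le d-1$.

(i) For $0<\tau\le1$ consider the family
\begin{equation}
\label{hard}
\hat M_n=e_1e_n^T\quad(n<d),\qquad \hat M_d=\tau\,(e_1e_d^T+e_de_1^T).
\end{equation}
Then $\min\cL\ge\tau^2/4$. For almost every $\beta$ there is a finite $K_\beta$, independent of $\tau$, with $\min\cL_\beta\le K_\beta\tau^4$.

(ii) There is $p_d>0$ with the following property. For every measurable function $\Gamma$ of $\beta$ and $\hat M(\beta_1),\dots,\hat M(\beta_k)$, and every $K\ge1$, there is a family for which
\[
K^{-1}\min\cL\le\Gamma\le K\min\cL
\]
fails with probability at least $p_d$.
\end{theorem}

\paragraph{Remarks on the theorems:}
At $k=d$ the linear dependence on $\epsilon$ in \eqref{uniform} is optimal.
Take $\hat M_n=e_1e_n^T$ for $n\le d$, and let the first two columns of $U$ be an orthonormal basis $u,u'$ of a plane containing $e_1$, with $u\ne\pm e_1$.
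Then $\cL_\beta(U)/\cL(U)=\|\beta^Tu\|^2$.
The least singular value of $\beta$ is below a small $\epsilon$ with probability of order $\sqrt d\,\epsilon$ \citep{edelman}.
We do not know whether $C^d$ can be replaced by a polynomial.

The failure in Theorem~\ref{approx lower}(i) also occurs within the model \eqref{model}, at arbitrarily small noise.
Multiplying $\hat M_1$ in \eqref{hard} by a fixed $\sigma>0$ changes only the constants in (i).
For $\tau\le\sigma$, the resulting matrices are each within $2\sigma$ of
\[
M_1=0,\qquad M_n=(e_1+\sigma e_n)e_n^T\quad(1<n<d),\qquad M_d=\sigma e_de_d^T .
\]
These are jointly diagonalizable with distinct joint eigenvalues, although their eigenvectors are ill conditioned when $\sigma$ is small and $d\ge3$.

\section{Application to triangularizers computed from pencils}
Because \eqref{uniform} holds for all $U$ at once, it applies to a matrix $U$ that is computed from the same pencils.

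\begin{corollary}
\label{application}
Let $k=d$ and $0<\eta<1/2$. Almost surely, the pencils have the same joint triangularizers as the family. With probability at least $1-2\eta$,
\[
\eta^2C^{-2d}\min\cL\ \le\ \min\cL_\beta\ \le\ d\,\eta^{-1}\min\cL ,
\]
and every minimizer $U$ of $\cL_\beta$ obeys $\cL(U)\le d\,C^{2d}\eta^{-3}\min\cL$.
\end{corollary}

\paragraph{Remark on the corollary:}
Under \eqref{model} one has $\min\cL\le N\sigma^2$.
A minimizer for $d$ pencils thus has a full residual $\sqrt{\cL(U)}$ that is linear in the noise, with a constant free of eigengaps and condition numbers.
On the event in \eqref{uniform}, the term $\sqrt{\cL(U)}$ in the \emph{a posteriori} bound of \citet[Theorem 3]{cv} may also be replaced by $\sqrt{\cL_\beta(U)}/\epsilon$, whichever algorithm produced $U$.

\section{Other lemmas and proofs}

\subsection{Proof of Theorem \ref{exact upper}}
If $\min\cL=0$, then $\min\cL_\beta=0$ for all $\beta$.
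Conversely, suppose that $\min\cL_\beta=0$ with positive probability.
Since $k\ge2$, Lemma~\ref{zero one} shows that any $k$ pencils are jointly triangularizable.
Choose $x_\circ$ so that $\hat M(x_\circ)$ has as many distinct eigenvalues as possible, taking $x_\circ=0$ in the nilpotent case.
In either case $\hat M(x_\circ)$ and any $k_\circ$ further pencils are jointly triangularizable.
As $d<2^{k_\circ+1}-1$, Lemma~\ref{anchor} gives $\min\cL=0$. $\square$

\subsection{Proof of Theorem \ref{exact lower}}
We use the exterior algebra, with its top degree identified with its bottom degree.
Let $N=k_\circ\ge2$ and $E=\bigoplus_{j=0}^{N-1}\bigwedge^j\R^N$, so that $\dim E=2^N-1\le d$.
Define $\hat M(x)\omega=x\wedge\omega$, where $e_1\wedge\dots\wedge e_N$ is identified with $1\in\bigwedge^0\R^N$.
Pad with zeros to obtain $d\times d$ matrices.

Apply $2N-1$ pencils in succession to a homogeneous element of $E$.
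After at most $N-1$ steps it lies in degree zero.
The next $N$ steps multiply it by the determinant of their coefficient vectors, up to sign.
The product therefore vanishes if all coefficient vectors lie in one hyperplane.
Hence any $N-1$ pencils generate a nilpotent algebra and are jointly triangularizable.
In particular, every pencil is nilpotent.

A joint triangularizer of the family would thus make every $\hat M_n$ strictly upper triangular.
This is impossible, because $\hat M_1\cdots\hat M_N$ fixes $1$. $\square$

\subsection{Proof of Theorem \ref{approx upper}}
Adding pencils increases $\cL_\beta$, so let $k=d$.
An orthogonal change of coordinates in $\R^N$ affects neither $\cL$ nor the law of $\beta$.
After such a change at most $d^2$ of the matrices are nonzero, so assume $N\le d^2$.
By scaling, assume $\sum_n\|\hat M_n\|^2\le1$. Put $\delta=2d^2\epsilon$.

\paragraph{Step 1: a witness of failure.}
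For orthonormal $\xi,v\in\R^d$ and a unit vector $c\in\R^d$, define
\[
g=(\xi^T\hat M_nv)_{n=1}^N,\qquad \rho=\|g\|,\qquad h=g/\rho,\qquad y=(I-hh^T)\beta c,\qquad \mu=v^T\hat M(y)v ,
\]
provided that $\rho>0$. Call $(\xi,v,c,w)$ a \emph{witness of type $(n,l)$} for $\beta$ if $\|w\|\le1$ and
\begin{gather}
\label{witness one}
\beta^Th=\delta w,\qquad h_nc_l\ge d^{-3/2},\\
\label{witness two}
\|(\hat M(y)-\mu I)v\|\le\delta\rho,\qquad \|(\hat M(y)-\mu I)^T\xi\|\le\delta\rho .
\end{gather}
We claim that a witness exists whenever $\cL_\beta(U)<\epsilon^2\cL(U)$ for some $U=[u_1,\dots,u_d]$.

Among the pairs $(\xi,v)=(u_i,u_j)$ with $i>j$, take one that maximizes $\rho$. Then
\[
0<\sqrt{\cL(U)}\le d\rho,\qquad \sqrt{\cL_\beta(U)}\le d\epsilon\rho .
\]
Write $T(x)=U^T\hat M(x)U$.
The entries of $\beta^Tg$ are $T(\beta_l)_{ij}$, so $\|\beta^Th\|\le d\epsilon\le\delta$, which defines $w$.
For every unit $c$, the Cauchy--Schwarz inequality gives
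\[
\|\low T(y)\|\le\|\low T(\beta c)\|+|h^T\beta c|\,\|\low T(h)\|\le d\epsilon\rho+d^2\epsilon\rho\le\delta\rho .
\]
Now impose
\[
T(y)_{mj}=0\quad(m<j),\qquad T(y)_{im}=0\quad(m>i),\qquad T(y)_{ii}=T(y)_{jj}.
\]
These are $(j-1)+(d-i)+1\le d-1$ homogeneous linear equations in $c\in\R^d$, so they have a unit solution.
This is the point at which $d$ pencils are needed.
For this $c$, all nonzero entries of column $j$ and of row $i$ of $T(y)-\mu I$ lie strictly below the diagonal, which proves \eqref{witness two}.
Finally, some product $|h_nc_l|$ is at least $(Nd)^{-1/2}\ge d^{-3/2}$, and we may change the sign of $c$.

\paragraph{Step 2: a witness cannot follow a large change of $\beta_{nl}$.}
Fix $(n,l)$ and all entries of $\beta$ except $t=\beta_{nl}$.
For an integer $t_0$ and $\rho_0>0$, let $\mathcal W\subset\R^{4d+2}$ be the set of points $z=(t,\xi,v,c,w,\rho)$ given by witnesses of type $(n,l)$ with $t\in[t_0,t_0+1]$ and $\rho\ge\rho_0$.

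Along a Lipschitz path in $\mathcal W$, differentiate $\beta^Th=\delta w$ and multiply by $c^T$.
Since $\dot h=(I-hh^T)\dot g/\rho$, we obtain almost everywhere
\[
\dot t\,h_nc_l+y^T\dot g/\rho=\delta\,c^T\dot w .
\]
Orthogonality gives $\dot\xi^Tv+\xi^T\dot v=0$, and hence
\[
y^T\dot g=\dot\xi^T(\hat M(y)-\mu I)v+\xi^T(\hat M(y)-\mu I)\dot v .
\]
By \eqref{witness one} and \eqref{witness two},
\begin{equation}
\label{slow}
|\dot t|\le d^{3/2}\delta\,(\|\dot\xi\|+\|\dot v\|+\|\dot w\|)\le4d^{7/2}\epsilon\,\|\dot z\| .
\end{equation}
The factor $\rho$ has cancelled, so this bound does not depend on $\rho_0$.

\paragraph{Step 3: the measure of the failure set.}
We use the following fact.
For every $D$ there is $K_D$ such that, if the zero set of a polynomial of degree at most $D$ on $\R^m$ lies in a ball of radius $R$, then
\begin{itemize}
\item it has at most $K_D^m$ connected components \citep{milnor};
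\item any two points of one component are joined within it by a path of length at most $RK_D^m$ \citep{dk}.
\end{itemize}
Both bounds are independent of the coefficients of the polynomial.

After multiplication by powers of $\rho$, the set $\mathcal W$ is described by polynomial equations, including $\rho^2=\|g\|^2$, and six weak polynomial inequalities, all of degree at most $18$.
The inequalities are $(t-t_0)(t_0+1-t)\ge0$, $\rho\ge\rho_0$, $\|w\|^2\le1$, and the three in \eqref{witness one} and \eqref{witness two}.
The set is compact, since $\rho\le1$.

Replace each inequality $P\ge0$ by an equation $P=A\zeta^2$ in a new variable $\zeta$, where the constant $A>0$ exceeds $P$ on $\mathcal W$.
Summing the squares of all equations gives one polynomial of degree at most $36$ in $4d+8$ variables.
Its zero set lies in a ball of radius $4$ and projects onto $\mathcal W$.

By \eqref{slow}, the values of $t$ on each component lie in an interval of length at most $16d^{7/2}K_{36}^{4d+8}\epsilon$.
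Summing over the components, the projection of $\mathcal W$ to the $t$-axis has measure at most $C_1^d\epsilon$ for an absolute constant $C_1$.
These projections increase as $\rho_0\downarrow0$, so the bound persists when the condition $\rho\ge\rho_0$ is dropped.

The maxima of the Gaussian density on the intervals $[t_0,t_0+1]$ sum to less than $2$.
By Fubini's theorem, the semialgebraic event that a witness of type $(n,l)$ exists has probability at most $2C_1^d\epsilon$.
There are at most $d^3$ types, and \eqref{uniform} follows. $\square$

\subsection{Proof of Theorem \ref{approx lower}}
It suffices to treat $k=d-1$.

(i) Let $u$ be the first column of $U$, and put $p=u_1^2$ and $q=u_d^2$. Keeping only first columns in \eqref{objective},
\[
\cL(U)\ge\sum_n\|(I-uu^T)\hat M_nu\|^2=(1-p)(1-q)+\tau^2(p+q-4pq)\ge\tau^2(1-3pq).
\]
Since $p+q\le1$, this is at least $\tau^2/4$.

Almost surely the first $d-1$ rows of $\beta$ are independent.
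There is then a vector $b\in\R^d$ with $b_d=0$ such that $x_d=b^Tx$ for each column $x$ of $\beta$.
For such $x$, put $\bar x=x-x_de_d$ and
\[
v=e_d-\tau b,\qquad M'(x)=e_1(\bar x+\tau x_de_d)^T+\tau x_d\,ve_1^T .
\]
Because $(\bar x+\tau x_de_d)^Tv=0$, the vector $v$ is an eigenvector of $M'(x)$.
The range of $M'(x)$ lies in the plane spanned by $v$ and $e_1$.
Any flag starting with $\R v$ and this plane is therefore invariant under all the $M'(\beta_l)$.
Finally $\hat M(x)-M'(x)=\tau^2x_d\,be_1^T$, so
\[
\min\cL_\beta\le\tau^4\|b\|^2\|\beta^Te_d\|^2 .
\]

(ii) We use Le Cam's two-point method.
Let $\hat M$ be the family \eqref{hard}, let $G$ be a standard Gaussian $d\times d$ matrix independent of $\beta$, and let $G'$ be $G$ with its last column set to zero.
In one experiment the input family is $\{\hat M(Ge_n)\}_{n=1}^d$, and in the other it is $\{\hat M(G'e_n)\}_{n=1}^d$.
Their objectives are $\cL_G$ and $\cL_{G'}$. By (i), almost surely
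\[
\min\cL_G\ge\sigma_{\min}(G)^2\tau^2/4,\qquad \min\cL_{G'}=O(\tau^4),
\]
where $\sigma_{\min}(G)>0$ is the least singular value of $G$.

The estimator is the same function of $(\beta,G\beta)$ in the first experiment as of $(\beta,G'\beta)$ in the second.
For almost every $\beta$, both $G\beta$ and $G'\beta$ are nondegenerate Gaussian matrices.
The two laws are thus mutually absolutely continuous, and they do not depend on $\tau$.
We can therefore couple the experiments so that these data coincide with a probability $p_0>0$ depending only on $d$.

For small enough $\tau$, with probability at least $p_0/2$ the data coincide and $\min\cL_G>K^2\min\cL_{G'}$.
On this event $\Gamma$ fails in at least one experiment.
One experiment therefore has failure probability at least $p_0/4$, and by averaging so does one fixed family. $\square$

\subsection{Proof of Corollary \ref{application}}
Letting $\epsilon\to0$ in \eqref{uniform} gives the first claim.
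If $U_*$ minimizes $\cL$, then $\mathbb E\,\cL_\beta(U_*)=d\min\cL$.
By Markov's inequality, $\min\cL_\beta\le d\eta^{-1}\min\cL$ with probability at least $1-\eta$.
Combine this with \eqref{uniform} for $\epsilon=\eta C^{-d}$. $\square$

\subsection{Auxiliary lemmas}

\begin{lemma}
\label{zero one}
Let $k\ge2$. If $\min\cL_\beta=0$ with positive probability, then $\min\cL_\beta=0$ for all $\beta$.
\end{lemma}

\paragraph{Proof of Lemma \ref{zero one}}
The set of $\beta$ with $\min\cL_\beta=0$ is semialgebraic and has positive measure, so it has an interior point $\beta^*$.
Joint triangularizability over $\mathbb C$ is a Zariski closed condition, because the flag variety is projective.
Hence any $k$ pencils are jointly triangularizable over $\mathbb C$.

For $x\in\R^N$, the eigenvalues of $\hat M(\beta^*_1+tx)$ therefore have the form $\lambda_i+t\mu_i$, where the $\mu_i$ are the eigenvalues of $\hat M(x)$.
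They are real for all small real $t$, so every $\mu_i$ is real.
A common complex eigenvector of $k$ pencils thus has real eigenvalues, and its real or imaginary part is a common real eigenvector.
Passing to the quotient and repeating gives a real invariant flag. $\square$

\medskip
For the next lemma, let $f$ be a nonzero $m$-linear form on a vector space $Z$.
For $0\le t\le m$, its \emph{flattening} at $t$ is its coefficient matrix, with rows indexed by the first $t$ arguments and columns by the others.
Let $\size(f)$ be the sum of the ranks of these $m+1$ matrices.
The \emph{order} of $f$ is the least $p$ for which there are a hyperplane $Z'\subset Z$ and arguments, exactly $p$ of them outside $Z'$, at which $f$ is nonzero.

\begin{lemma}
\label{forms}
Let $\dim Z=s\ge1$, and let $f\ne0$ have order $p$.
If $p\ge1$, then $\size(f)\ge2^s$.
If $p\ge2$, then $\size(f)\ge2^{s+1}-1$.
\end{lemma}

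\paragraph{Proof of Lemma \ref{forms}}
We use induction on $s$. For $s=1$ one has $p=m$ and $\size(f)=m+1$, which gives both claims.

Let $s\ge2$. Choose a hyperplane $Z'$ that attains the order, and a vector $c\notin Z'$.
For $S\subset[m]$, let $f_S$ be the form on $Z'$ obtained by inserting $c$ in the positions of $S$.
Then $f_S=0$ if $|S|<p$, and $f_S\ne0$ for some $S$ with $|S|=p$.

Use a basis of $Z$ consisting of $c$ and a basis of $Z'$.
In the flattening at $t$, let $r(t,q)$ be the rank of the block with $q$ occurrences of $c$ in the row index and $p-q$ in the column index.
Empty blocks have rank zero.
Blocks with fewer than $p$ occurrences in total vanish, so block triangularity gives
\begin{equation}
\label{blocks}
\size(f)\ge\sum_{t,q}r(t,q).
\end{equation}
We will repeatedly use the following observation.
If $|S|=p$, and we fix some arguments of $f_S$ and split the rest at position $t$, the resulting matrix has rank at most $r(t,|S\cap[t]|)$.

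We also need an identity. Let $|R|=p-1$, and let $\phi$ be a linear form on $Z'$.
The vectors $z+\theta\phi(z)c$, with $z\in Z'$, form a hyperplane for each real $\theta$.
Hence $f$ vanishes if we insert $c$ in the positions of $R$ and $z_i+\theta\phi(z_i)c$ in each other position $i$.
Taking the coefficient of $\theta$, and using that $\phi$ is arbitrary, gives
\begin{equation}
\label{relation}
\sum_{i\notin R}f_{R\cup\{i\}}\,z_i=0\qquad\text{for all } z_i\in Z'.
\end{equation}
Here the scalar $f_{R\cup\{i\}}$ is evaluated at the vectors other than $z_i$.

Among the sets $S$ with $|S|=p$ and $f_S\ne0$, choose one that maximizes $\max S-\min S$ and, subject to this, minimizes $\min S$.
Put $t_-=\min S$, $t_+=\max S$ and $q(t)=|S\cap[t]|$.
We bound three disjoint parts of the sum \eqref{blocks}.

\emph{The terms with $q=q(t)$.}
The form $f_S$ has order at least $p$, since adjoining $c$ to a hyperplane of $Z'$ gives a hyperplane of $Z$.
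Splitting it at $t=0,\dots,m$ produces each of its $m-p+1$ flattenings, together with $p$ repetitions of positive rank. Thus
\begin{equation}
\label{on}
\sum_tr(t,q(t))\ge\size(f_S)+p .
\end{equation}

\emph{The terms with $q=q(t)-1$.}
Let $R=S\setminus\{t_-\}$. By the choice of $S$, one has $f_{R\cup\{i\}}=0$ for $i<t_-$.
Let $j\ge t_-$ be the largest index outside $R$ with $f_{R\cup\{j\}}\ne0$, and put $J=\{i\notin R:t_-\le i<j\}$.
By \eqref{relation}, the vector $f_{R\cup\{j\}}z_j$ always lies in the span of the $z_i$ with $i\in J$.
Its scalar factor does not depend on $z_j$, so that factor vanishes whenever these $z_i$ fail to span $Z'$.

Fixing the other arguments suitably, we obtain a nonzero form of order at least one in the variables indexed by $J$.
By induction its size is at least $2^{s-1}$.
Its initial flattening has rank one.
Each of the others is a split at some $t\in J$, where $|(R\cup\{j\})\cap[t]|=q(t)-1$. Hence
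\begin{equation}
\label{below}
\sum_tr(t,q(t)-1)\ge2^{s-1}-1 .
\end{equation}

\emph{The terms with $q=q(t)+1$, when $p\ge2$.}
Let $R=S\setminus\{t_+\}$. Now $f_{R\cup\{i\}}=0$ for $i>t_+$.
Take the smallest $j\notin R$ with $f_{R\cup\{j\}}\ne0$, and put $J=\{i\notin R:j<i\le t_+\}$.
The same argument gives a form of size at least $2^{s-1}$.
Its flattenings, apart from the final one, are splits at $t=i-1$ with $i\in J$, where $|(R\cup\{j\})\cap[t]|=q(t)+1$. Hence
\begin{equation}
\label{above}
\sum_tr(t,q(t)+1)\ge2^{s-1}-1 .
\end{equation}

Apply the induction hypothesis to $f_S$.
For $p\ge1$, \eqref{on} and \eqref{below} give
\[
\size(f)\ge2^{s-1}+1+(2^{s-1}-1)=2^s .
\]
For $p\ge2$, adding \eqref{above} gives
\[
\size(f)\ge(2^s-1)+2+2(2^{s-1}-1)=2^{s+1}-1 .\qquad\square
\]

\begin{lemma}
\label{anchor}
Let $\hat M(x_\circ)$ have the largest number of distinct eigenvalues among all pencils, and let $s\ge1$.
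Suppose that $\hat M(x_\circ)$ and any $s$ further pencils are jointly triangularizable, but the whole family is not.
Then $d\ge2^{s+1}-1$.
\end{lemma}

\paragraph{Proof of Lemma \ref{anchor}}
We may take $s$ as large as possible.
There is then a subspace $Y\subset\R^N$ of dimension $s+1$ such that the pencils from $X=\R x_\circ+Y$ are not jointly triangularizable, while those from $\R x_\circ+Z$ are, for every hyperplane $Z\subset Y$.

\emph{Removing the diagonal.}
Let $\Pi_i$ be the spectral projectors of $\hat M(x_\circ)$, which are polynomials in this matrix. For $x\in X$ put
\[
\lambda_i(x)=\frac{\Tr(\Pi_i\hat M(x))}{\Tr\Pi_i},\qquad B(x)=\hat M(x)-\sum_i\lambda_i(x)\Pi_i .
\]
Fix a hyperplane $Z\subset Y$ and triangularize the pencils from $\R x_\circ+Z$.
Their diagonal entries are linear forms on this space.
A generic point separates the distinct forms, so by maximality $x_\circ$ separates them too.
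The form in every position where $\Pi_i$ has diagonal entry $1$ is therefore $\lambda_i$.
Thus, in this basis, all $\Pi_i$ are upper triangular and all $B(x)$ with $x\in\R x_\circ+Z$ are strictly upper triangular.

\emph{A longest word.}
A composition series of $\R^d$ under the pencils from $X$ has an irreducible factor $E$ with $\dim E\ge2$.
From now on all operators act on $E$.
A \emph{word} of length $j\ge0$ is a product
\[
\Pi_{i_0}B_1\Pi_{i_1}\cdots B_j\Pi_{i_j},
\]
in which each letter is either the \emph{fixed letter} $B(x_\circ)$ or a \emph{free letter} $B(y)$ with $y\in Y$.
Call the word \emph{admissible} if the vectors in its free letters do not span $Y$.
Admissible words of length at least $d$ vanish.
Let $\ell$ be the greatest length of a nonzero admissible word.

Every nonzero word $w$ can be extended on the left by one letter to a nonzero word.
Otherwise $B(x)w=0$ for all $x\in X$, and a nonzero vector in the range of $w$ would be a common eigenvector of the pencils on $E$.
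This contradicts irreducibility.
The dual argument gives an extension on the right.

Choose a nonzero admissible word of length $\ell$, with the vectors of its free letters in a hyperplane $Z\subset Y$.
Letting these vectors vary, in their order of appearance, gives an operator-valued multilinear map $W(y_1,\dots,y_m)$.
Choose a vector $v\in E$ and a functional $\xi$ on $E$ such that
\[
f(y_1,\dots,y_m)=\xi\bigl(W(y_1,\dots,y_m)v\bigr)
\]
is a nonzero form on $Z$. Note that $\dim Z=s$.

\emph{The form $f$ has order at least two.}
Let $Z'$ be a hyperplane of $Z$, so that $\dim Y/Z'=2$.
If all $y_i\in Z'$, then every one-letter extension of $W(y_1,\dots,y_m)$ is admissible and has length $\ell+1$.
Hence $W(y_1,\dots,y_m)=0$. In particular $m\ge1$.

Now fix all arguments but one in $Z'$, and denote the resulting linear function of $y\in Y$ by $w(y)$.
Suppose that $w\ne0$, and extend a nonzero value of it on both sides.
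Neither new letter is the fixed letter, since that would give a nonzero admissible word of length $\ell+1$. So
\[
\Theta(x,y,z)=B(x)\,w(y)\,B(z)
\]
is a nonzero trilinear map on $Y$.
By the maximality of $\ell$, one has $B(x)w(y)=0$ whenever $x,y$ are linearly dependent modulo $Z'$.
Likewise $w(y)B(z)=0$ whenever $y,z$ are.
Therefore $\Theta$ induces an alternating trilinear map on the two-dimensional space $Y/Z'$.
Such a map is zero, a contradiction.

\emph{The form $f$ has size at most $d$.}
Let $F_j$ be the span of the ranges of all words of length $j$ whose free letters come from $Z$. Then
\[
E=F_0\supset F_1\supset\dots\supset F_{\ell+1}=0 .
\]
For each $t=0,\dots,m$, split $W$ at a projector into two words, so that the left one contains exactly $t$ free letters.
Let $j$ be the length of the right one.
For arguments in $Z$, the right word maps $v$ into $F_j$, and the left word, of length $\ell-j$, annihilates $F_{j+1}$.
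The flattening of $f$ at $t$ therefore has rank at most $\dim F_j-\dim F_{j+1}$.
Different values of $t$ give different values of $j$, so $\size(f)\le\dim E\le d$.

Lemma~\ref{forms} now gives $d\ge2^{s+1}-1$. $\square$

\end{document}
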